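# The $\sqrt d$ Barrier: Nearly Tight Batch Complexity for Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many batches are needed to find the best of $n$ arms in a $d$-dimensional linear bandit whose instance complexity is below $\psi$. In multi-armed bandits, logarithmically many batches give near-optimal sample complexity. We show that linear bandits can require polynomially many: on some arm sets with $\ln n=O(R\ln d)$, every $R$-batch algorithm needs $\Omega(d\psi/R)$ samples. We also prove that $O(\psi\ln n+d\psi\ln^3 d/R)$ samples and $O(R)$ batches suffice on every arm set. Consequently, the worst-case number of batches needed for sample complexity $O(\psi\ln n)$ is $\tilde\Theta(\sqrt d)$. The same instances show that the gap-dependent term in the batch bound of Jin, Zhang and Zhou (2025) cannot be removed.

## 1 Introduction

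When feedback is slow, an experimenter takes many measurements at once and revises the plan only a few times. For best arm identification in multi-armed bandits this costs little, since a logarithmic number of revisions is enough. This paper asks whether the same is true when the arms share a linear model.

**Best Arm Identification in Linear Bandits.** We are given a set $X$ of $n$ arms that spans $\mathbb R^d$, where $d\ge2$ and $\|x\|_2\le1$ for all $x\in X$. A pull of $x$ returns an independent sample from $\mathcal N(x^\top\theta,1)$. The unknown vector $\theta$ satisfies $|x^\top\theta|\le1$ on $X$ and has a unique best arm $x_*$, which we must output. Write $\Delta_x=(x_*-x)^\top\theta$, and let $\Delta_2$ be the smallest positive gap.

**Batched Learning.** All pulls of a batch are chosen before any of their rewards is seen. We allow randomization and adaptive grids, so the size of a batch may depend on earlier rewards.

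**Sample and Batch Complexity.** The usual benchmark for the number of pulls is the instance complexity (Soare et al., 2014; Fiez et al., 2019)

$$\psi^*(\theta)=\inf_\lambda\max_{x\ne x_*}\frac{\|x_*-x\|^2_{A(\lambda)^{-1}}}{\Delta_x^2},\qquad A(\lambda)=\sum_{x\in X}\lambda_xxx^\top,$$

where $\lambda$ ranges over distributions on $X$ with $A(\lambda)$ invertible.

With error probability $\delta$, the algorithm IS-RAGE of Jin, Zhang and Zhou (2025) uses $O(\psi^*\log^2(1/\Delta_2)\log(n/\delta)+d\log(1/\Delta_2))$ pulls. Its number of batches is at most

$$\alpha+O\Big(\log\frac{\psi^*\log(1/\Delta_2)}{\rho}\Big).\tag{1}$$

Here $\rho=\inf_\lambda\max_x\|x_*-x\|^2_{A(\lambda)^{-1}}$, and $\alpha$ counts the distinct sets $\{x:\Delta_x>15\cdot2^{-t}\}$ along a certain sequence of integers $t$.

In multi-armed bandits $\psi^*\ge\Delta_2^{-2}$, so $\alpha$ is at most logarithmic in $\psi^*$. In linear bandits, nearby arms can have tiny gaps and still be cheap to compare, so $\alpha$ can be far larger. This leads to our question.

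> *Can near-optimal sample complexity be attained with a number of batches polylogarithmic in $d$ and $\psi^*$? If not, how many batches are needed?*

### 1.1 Our contributions

The answer to the first part is no, and we answer the second up to logarithmic factors. Let $\Theta_\psi=\{\theta:\psi^*(\theta)<\psi\}$.

First, we construct arm sets on which $R$ batches force $\Omega(d\psi/R)$ pulls (Theorem 1). This holds even if $\psi$ is known and is only $O(d)$.

Second, we show that $O(R)$ batches and $O(\psi\ln n+d\psi\ln^3d/R)$ pulls always suffice (Theorem 2). The two costs add, and neither involves the gaps. Together, the two theorems nearly determine the following quantity.

**Definition 1.** Let $R^*(d,n,\psi,T)$ be the least $R$ with the following property. For every set of at most $n$ arms in $\mathbb R^d$, some algorithm with at most $R$ batches and $T$ pulls finds $x_*$ with probability at least $2/3$ for every $\theta\in\Theta_\psi$.

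**Corollary 1.** *There is an absolute constant $C$ such that, for $n\ge d\ge C$, $\psi\ge Cd$ and $\kappa\ge C\ln n$,*

$$\Omega\Big(\min\Big\{\frac{\ln n}{\ln d},\,1+\frac d\kappa\Big\}\Big)\le R^*(d,n,\psi,\kappa\psi)\le O\Big(\min\Big\{\ln n,\,1+\frac{d\ln^3d}{\kappa}\Big\}\Big).$$

*In particular,*

$$\Omega\big(\sqrt{d/\ln d}\big)\le\max_nR^*(d,n,\psi,C\psi\ln n)\le O\big(\sqrt{d\ln^3d}\big).$$

Third, we remove the knowledge of $\psi$ and obtain a fixed-confidence algorithm with $O(\sqrt d\ln d\cdot\ln(2+\psi^*/d))$ expected batches (Theorem 3). Our upper bounds are information-theoretic. They use a minimax argument, and we make no claim about running time.

**Examples.** With a budget of $C\psi\ln n$ pulls, the batch complexity first rises and then falls as $n$ grows.

- **Ex. 1.** If $n=\mathrm{poly}(d)$, then $R^*=O(\ln d)$.
- **Ex. 2.** If $\ln n=\Theta(\sqrt d)$, then $R^*=\tilde\Theta(\sqrt d)$.
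- **Ex. 3.** If $\ln n=\Theta(d^{3/4})$, then $R^*=\tilde\Theta(d^{1/4})$. The larger budget now helps more than the additional arms hurt.

**Notations and Conventions.** We write $\|y\|_V^2=y^\top Vy$, and tildes hide powers of $\ln d$. Entropy and mutual information are in nats. A *design of weight $w$* is an invertible matrix $\sum_xw_xxx^\top$ with $w_x\ge0$ and $\sum_xw_x\le w$. For each $\theta\in\Theta_\psi$ we fix a design $V(\theta)$ of weight $\psi$ with

$$\|x_*-x\|_{V(\theta)^{-1}}\le\Delta_x\quad\text{for all }x\in X.\tag{2}$$

By Kiefer and Wolfowitz (1960), there is a design $G_w$ of weight $w$ with $\|x\|^2_{G_w^{-1}}\le d/w$ on $X$. Hence

$$\operatorname{tr}\big(G_w^{-1}V(\theta)\big)\le d\psi/w.\tag{3}$$

## 2 Related work

Batch lower bounds for multi-armed best arm identification were proved by Agarwal et al. (2017), Tao et al. (2019), and Tuynman and Degenne (2025). They are at most logarithmic in the sample complexity. For $\varepsilon$-best arm identification in linear bandits, Maiti et al. (2026) separate adaptive from one-batch algorithms by a polynomial factor. Ruan et al. (2021) show that regret minimization with adversarial contexts needs nearly $d$ policy switches. Our arm set is fixed and known.

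Among upper bounds, RAGE (Fiez et al., 2019) uses $O(\log(1/\Delta_2))$ batches, and IS-RAGE refines this to (1). Two fixed-budget algorithms run in $O(\log d)$ batches, and neither conflicts with Theorem 1. The guarantee of Katz-Samuels et al. (2020) assumes that every other arm is well separated from $x_*$. That of Yang and Tan (2022) uses a complexity measure that is at least $\Delta_2^{-2}$. To our knowledge, the literature contains neither the $d\psi/R$ lower bound nor an upper bound matching it.

Several of our tools are borrowed. The lower bound combines pointer chasing (Nisan and Wigderson, 1993) with coset coding (Ozarow and Wyner, 1984). Canonne and Gur (2017) also used encoded pointers to separate rounds of adaptivity.

The upper bound tracks the entropy of the best arm, as in Russo and Van Roy (2016), and removes the prior by duality, as in Bubeck et al. (2015). It also uses Gaussian data splitting (Leiner et al., 2025) and guess-and-verify (Karnin, 2016). Choosing observations according to the posterior covariance is in the spirit of stochastic localization (Eldan, 2013).

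## 3 Polynomial Batch Lower Bound for Linear Bandits

### 3.1 The Construction

We hide a path in a layered graph. Each node stores its outgoing pointer in a block of coordinates of $\theta$, using the following code.

**Lemma 1.** *Let $b$ be a positive multiple of $32$ and let $B=2^{b/4}$. There are disjoint sets $\mathcal C_1,\dots,\mathcal C_B\subseteq\{\pm1\}^b$, each of size $B$, such that:*

1. *any two words of $\mathcal C=\bigcup_v\mathcal C_v$ differ in more than $b/32$ positions;*
2. *in a uniformly random word of any one $\mathcal C_v$, any $b/32$ signs are independent and uniform.*

Let $R\ge1$, $d\ge2^{20}R$ and $\psi\ge2^{18}d$. Set

$$D=84R,\qquad\epsilon^2=2^{12}D/\psi\le1/64.$$

Take the largest multiple $b$ of $32$ such that $m:=DBb\le d-1$. Adding $32$ to $b$ multiplies $Bb$ by at most $512$, so $m\ge d/512$.

Number the coordinates $0,\dots,d-1$. Assign disjoint blocks of $b$ coordinates from $\{1,\dots,d-1\}$ to the *nodes* $(k,v)\in[D]\times[B]$. We call $k$ the *layer* of the node. For a word $c$, let $c^{(k,v)}\in\mathbb R^d$ equal $c$ on block $(k,v)$ and zero elsewhere.

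**The arms.** The *probe arms* are the basis vectors $e_1,\dots,e_{d-1}$. Each sequence $\mathbf c\in\mathcal C^D$ defines a *route* $v_1,v_2,\dots$ by $v_1=1$ and $c_k\in\mathcal C_{v_{k+1}}$. It also defines a *route arm*

$$x_{\mathbf c}=\tfrac12e_0+\sum_{k=1}^Dd^{-k}c_k^{(k,v_k)}.$$

**The parameter.** Draw independent uniform permutations $f_1,\dots,f_D$ of $[B]$. Then draw each word $s_{k,v}$ independently and uniformly from $\mathcal C_{f_k(v)}$, and set

$$\theta=\tfrac12e_0+\epsilon\sum_{k,v}s_{k,v}^{(k,v)}.$$

The *true route* is given by $v_1=1$ and $v_{k+1}=f_k(v_k)$.

**Our approach.** Because the weights $d^{-k}$ decay quickly, the gap of a route arm is governed by its first mistake. A design that knows $\theta$ therefore needs to measure accurately only the $D$ nodes on the true route. A learner must either discover these nodes one after another or measure a constant fraction of the graph.

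### 3.2 The Analysis

**Theorem 1.** *For all integers $R\ge1$ and $d\ge2^{20}R$ and every $\psi\ge2^{18}d$, the construction has the following properties.*

1. *(Size) $\ln n\le169R\ln(d/R)$.*
2. *(Instance complexity) Every possible $\theta$ belongs to $\Theta_\psi$.*
3. *(Sample complexity) Suppose that, on the random $\theta$, an algorithm finds $x_*$ with probability at least $2/3$ and uses at most $R$ batches in expectation. Then it makes $\Omega(d\psi/R)$ pulls in expectation.*

The complete proof is in Appendix A.

*Proof Sketch.* A coordinate that is pulled much fewer than $\epsilon^{-2}$ times can usually be simulated without knowing its sign. By Lemma 1, a block with few exposed signs can be simulated without knowing its pointer. An algorithm with few pulls thus reads only a small fraction of the pointers. Since permutations never merge paths, it then needs $\Omega(D)$ batches to follow the true route. ∎

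**Remark 1.** The term $\alpha$ in (1) is necessary. Take $\psi=2^{18}d$, a constant $\delta\le1/3$, and $R=\lfloor c(d/\ln^3d)^{1/4}\rfloor$ for a small constant $c$ and large $d$. Appendix A.2 shows that $\alpha=O(R)$, $\psi^*/\rho=O(1)$ and $\log(1/\Delta_2)=O(R\ln d)$. So (1) is $O(R)$, and its second term is only $O(\ln d)$.

The sample bound of IS-RAGE is $O(\psi R^3\ln^3d)$ here, which is below the threshold of Theorem 1. Hence every algorithm with that sample guarantee needs more than $R$ batches, and (1) is optimal up to a constant factor on this family. High-probability guarantees are covered by halting the algorithm before it exceeds them.

**Remark 2.** For $\ln n\le d$, the budget $\psi\ln n$ in Corollary 1 is needed in the worst case even without batching. Keep only the node $(1,1)$, with $D=1$, a uniform word of $\mathcal C$, and $b=\Theta(\ln n)$, $b<d$. Each pull gives at most $\epsilon^2/2$ nats about the word, so Fano's inequality requires $\Omega(b\psi)$ pulls. Chen et al. (2017) proved such a bound for combinatorial bandits.

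## 4 Nearly Matching Batched Algorithm for Linear Bandits

### 4.1 The Algorithm

For $V\succeq0$, a *$V$-observation* is a sample from $\mathcal N(V\theta,V)$. The reward of $x$, multiplied by $x$, is an $xx^\top$-observation. Independent observations can be added, and their matrices add.

**Lemma 2.** *Without knowing $\theta$, one can do the following.*

1. *If $0\preceq V\preceq W$, split a $W$-observation into independent $V$- and $(W-V)$-observations.*
2. *If $V$ is a design of weight $w\ge d$, obtain a $V$-observation from one batch of $O(w)$ pulls.*

We first let $\theta$ have a known, finitely supported prior on $\Theta_\psi$. The average of the designs $V(\theta)$ is then always informative.

**Lemma 3.** *Let $\theta$ have a finitely supported distribution on $\Theta_\psi$ under which no arm is best with probability at least $0.95$. Let $Y$ be a $\bar V$-observation, where $\bar V=\mathbb EV(\theta)$. Then $I(x_*;Y)\ge\gamma:=2^{-18}$.*

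Repeating this step under successive posteriors finds $x_*$ with $O(\psi\ln n)$ pulls, but it takes $O(\ln n)$ batches. The main task is to carry out these steps in far fewer batches.

**Our approach.** We collect observations ahead of time and keep them unread in a *reserve*. Let $M$ be the total matrix bought for it. We divide $\bar V$ into a part $V^-\preceq M/K$ and a remainder $V^+$, where $K$ is set below. The reserve can supply $V^-$ for $K$ consecutive steps without a new batch.

If $V^+$ is large relative to $M$, we buy more data, and a trace potential shows that this is rare. If $V^+$ is small, we ignore it. This loses little information provided that the posterior covariance $\Sigma$ is not much larger than $M^{-1}$. An $M$-observation only guarantees $\mathbb E\Sigma\preceq M^{-1}$, which is too weak because $V^+$ depends on the data. The routine Stabilize enforces the bound at every step.

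Set

$$N=\Big\lceil\frac{40\ln n}\gamma\Big\rceil,\quad K=\Big\lceil\frac NR\Big\rceil,\quad J=\lceil\log_2(40d^2)\rceil,\quad\tau=\frac\gamma{2J},\quad w_0=\frac{40Jd\psi}{\tau R}.$$

Let $\mathcal F$ denote the data *revealed* so far. All posteriors condition on $\mathcal F$ only.

**Algorithm 1 (for a given prior).**

1. Start with $M=0$ and an empty reserve. Call Buy$(G_{w_0})$.
2. Call Stabilize. If some arm is best with posterior probability at least $0.95$, return it.
3. Let $\bar V=\mathbb E[V(\theta)\mid\mathcal F]$, and diagonalize $M^{-1/2}\bar VM^{-1/2}=\sum_i\sigma_iu_iu_i^\top$. Set
$$V^-=M^{1/2}\Big(\sum_{\sigma_i\le1/K}\sigma_iu_iu_i^\top\Big)M^{1/2},\qquad V^+=\bar V-V^-.$$
4. *(Purchase)* If $\operatorname{tr}(M^{-1}V^+)>\tau$, call Buy$(K\bar V)$ and go to Step 2.
5. *(Query)* Otherwise, split a $V^-$-observation off the reserve and reveal it.
6. *(Refill)* After every $K$-th query, use one batch to add a fresh $(\sum V^-)$-observation to the reserve, where the sum is over the last $K$ queries. In any case, go to Step 2.

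The algorithm gives up rather than exceed $R/J$ purchases or $N$ queries.

**Buy$(U)$.** Take $J+1$ independent $U$-observations in one batch and set $M\leftarrow M+U$. Add one to the reserve and store the other $J$, all unrevealed.

Let $A$ be the vertical stack of the matrices $U^{1/2}$ bought so far. It has $p$ rows, say, and $A^\top A=M$. The $j$-th stored observations, multiplied by $U^{-1/2}$ and stacked, form a vector $Z_j=A\theta+\xi_j$ with standard Gaussian noise $\xi_j$.

We maintain mutually orthogonal subspaces $F_1,\dots,F_J\subseteq\mathbb R^p$, initially zero, and pad vectors with zeros when $p$ grows. To *insert* a unit vector $u$ at level $j$ is to add its span to $F_j$ and reveal $u^\top Z_j$.

**Stabilize.**

1. Insert each new coordinate vector of $\mathbb R^p$ at level $1$.
2. While some $F_j$ contains a unit vector $u$ with $\operatorname{Var}(u^\top A\theta\mid\mathcal F)>2$, *evict* $u$ by setting $F_j\leftarrow F_j\cap u^\perp$. If $j<J$, insert $u$ at level $j+1$. If $j=J$, give up.

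Stabilize makes no pulls.

### 4.2 The Analysis

**Theorem 2.** *For every arm set, every $\psi\ge d$ and every integer $R\ge1$, there is an algorithm with the following properties.*

1. *(Correctness) For every $\theta\in\Theta_\psi$, it returns $x_*$ with probability at least $2/3$.*
2. *(Batch complexity) It never uses more than $3R$ batches.*
3. *(Sample complexity) It never makes more than $O(\psi\ln n+d\psi\ln^3d/R)$ pulls. The second term is absent when $R\ge N=\Theta(\ln n)$.*

The complete proof is in Appendix B.

*Proof Sketch.* In expectation, each level of Stabilize passes at most half of its insertions to the next. So $J$ levels suffice, and they keep $\Sigma\preceq2JM^{-1}$. Each query then yields $\gamma/2$ nats about $x_*$. Each purchase lowers $\operatorname{tr}(M^{-1}\bar V)$ by $\tau/2$, and between purchases this quantity is a martingale. Thus Algorithm 1 rarely gives up, and a minimax argument removes the prior. ∎

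**Theorem 3.** *Let $\delta\le0.1$. For every arm set there is an algorithm, not given $\psi^*$, with the following properties for every $\theta$. Write $\bar\psi=\psi^*+d$ and $L=\lceil\log_2(2\bar\psi/d)\rceil$.*

1. *(Correctness) It returns $x_*$ with probability at least $1-\delta$.*
2. *(Batch complexity) It uses $O(L\sqrt d\ln d)$ batches in expectation.*
3. *(Sample complexity) It makes $O(\bar\psi\ln d\cdot\ln(nL/\delta))$ pulls in expectation.*

The proof, in Appendix C, doubles a guess for $\psi^*$ and verifies each candidate arm.

**Remark 3.** For $\psi^*=O(d)$ and constant $\delta$, Theorem 3 uses $O(\sqrt d\ln d)$ batches. By Theorem 1, any algorithm with the same sample guarantee needs $\Omega(\sqrt d/\ln d)$ batches on some such instance.

## 5 Conclusion and Future Work

Near-optimal best arm identification in linear bandits takes $\tilde\Theta(\sqrt d)$ batches in the worst case. Three questions remain open: whether the factor $\ln^3d$ in Theorem 2 can be removed, how the batch complexity must depend on $L$ when $\psi^*$ is unknown, and whether an efficient algorithm attains the same tradeoff.

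## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $H$ be a uniformly random $(b/2)\times b$ matrix over $\mathbb F_2$, and let $H'$ consist of its first $b/4$ rows. The binary entropy of $1/32$ is below $0.21$ bits, so at most $2^{0.21b}$ vectors have Hamming weight at most $b/32$.

By a union bound, some nontrivial combination of rows of $H$ has weight at most $b/32$ with probability at most $2^{-0.29b}$. Likewise, some nonempty set of at most $b/32$ columns of $H'$ sums to zero with probability at most $2^{-0.04b}$. These probabilities sum to less than one, so we can fix $H$ avoiding both events.

Let the sets $\mathcal C_v$ be the cosets of the row space of $H'$ in the row space of $H$, written with signs. Avoiding the first event gives full rank and Property 1. Avoiding the second gives Property 2. ∎

### A.2 Size and instance complexity

The arms span $\mathbb R^d$ and have norm at most one, and their means lie in $[-1,1]$. We have $n=d-1+B^{2D}\le dB^{2D}$. Since $B\le d/R$ and $d\le(d/R)^R$, Part 1 follows.

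The mean of $x_{\mathbf c}$ is $\frac14+\epsilon\sum_kd^{-k}c_k^\top s_{k,v_k}$, where the $v_k$ follow the route of $\mathbf c$. Among route arms it is uniquely maximized by taking $c_k=s_{k,v_k}$ for all $k$, which forces the true route. Probe arms have mean at most $\epsilon\le1/8$. So this route arm is $x_*$, and the probe arms have gaps in $[1/8,1]$.

Suppose that $x=x_{\mathbf c}$ first differs from $x_*$ in layer $k$. By Property 1, that layer contributes at least $\epsilon bd^{-k}/16$ to the gap. Each layer $j\ge k$ contributes between $0$ and $2\epsilon bd^{-j}$. Thus

$$\epsilon bd^{-k}/16\le\Delta_x\le4\epsilon bd^{-k}.\tag{4}$$

Define a design $V$ as follows. Put weight $a=2^{11}/(b\epsilon^2)$ on each of the $Db$ probe arms of the true route. Add weight $a'=\psi/(4d)=2^{10}D/(d\epsilon^2)$ to every probe arm and to $x_*$. The total weight is $3\psi/4$.

By Cauchy–Schwarz, any representation $y=\sum_xy_xx$ gives $\|y\|_{V^{-1}}^2\le\sum_xy_x^2/w_x$. For a probe arm this yields $\|x_*-e_i\|_{V^{-1}}^2\le2/a'\le1/64$.

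For the route arm above, $x_*-x$ has squared Euclidean norm at most $4bd^{-2k}$ on the true block of layer $k$ and at most $8bd^{-2k-2}$ on later layers. It vanishes elsewhere. Hence

$$\|x_*-x\|_{V^{-1}}^2\le\frac{4bd^{-2k}}a+\frac{8bd^{-2k-2}}{a'}\le2\cdot\frac{\epsilon^2b^2d^{-2k}}{512}\le\Delta_x^2.$$

So $\psi^*\le3\psi/4$, which proves Part 2.

We also check the claims of Remark 1. By (4), all gaps lie in $D+1$ intervals whose endpoints have ratio at most $64$. This gives $\alpha=O(D)$, and also $\log(1/\Delta_2)=O(D\ln d)$ when $\psi=O(d)$. Since $\operatorname{tr}A(\lambda)\le1$, some $i\ge1$ has $A(\lambda)_{ii}\le1/(d-1)$. Since $|e_i^\top(x_*-e_i)|\ge1/2$, Cauchy–Schwarz gives $\rho\ge(d-1)/4$.

### A.3 Sample complexity

We begin with a noiseless problem, in which *opening* node $(k,v)$ reveals $f_k(v)$.

**Lemma 4.** *Suppose that an algorithm uses at most $r$ rounds, opens at most $Q$ nodes in expectation, and outputs the true route $(v_1,\dots,v_D)$ with probability at least $1/2$. Then*

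$$D/2\le r+1+4(Q+D)/B.$$

*Proof.* Add a final round that opens the nodes of the output. Also, whenever a round would bring the number of open nodes in a layer above $B/2$, open the whole layer in that round. No node is opened twice. The modified algorithm opens at most $2(Q+D)$ nodes in expectation, and it opens at least $D/2$ nodes of the true route in expectation.

Condition on the algorithm's randomness and on the history before a round. The permutations remain independent, and each is uniform among those consistent with the history. Let $(k,v_k)$ be the first unopened node of the true route, if there is one. The history determines this node.

Layer $k$ has at most $B/2$ open nodes, so $v_{k+1}$ is uniform on at least $B/2$ values. For $j>k$, the value $v_j$ is the image of $v_{k+1}$ under an independent bijection. It therefore takes each value with probability at most $2/B$.

A round that opens $q$ nodes thus opens at most $1+2q/B$ nodes of the true route in conditional expectation. Summing over the $r+1$ rounds proves the lemma. ∎

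Let $\eta=2^{-11}$ and $T=\eta^3m/\epsilon^2=\Omega(d\psi/R)$. Suppose that an algorithm as in Part 3 makes at most $T/20$ pulls in expectation. Halt it before it exceeds $T$ pulls or $20R$ batches. By Markov's inequality, it still succeeds with probability at least $2/3-1/10$. We convert it into an algorithm for Lemma 4.

*Removing the route arms.* Every route arm has mean within $2\epsilon b/d$ of $1/4$. Answer all their pulls with samples from $\mathcal N(1/4,1)$. For each $\theta$, the KL divergence between the two transcripts is at most $2T\epsilon^2b^2/d^2\le2\eta^3$, because $m\le d$ and $b^2\le Bb\le d$. By Pinsker's inequality, the success probability remains above $1/2$. Probe arms outside the blocks have mean zero, so they can also be simulated without knowing $\theta$.

*From rewards to signs.* Let $\ell=\lfloor\eta^2/\epsilon^2\rfloor$, and let $P_\pm$ be the law of $\ell$ samples from $\mathcal N(\pm\epsilon,1)$. Their total variation distance is at most $\epsilon\sqrt\ell\le\eta$. We can therefore write $P_\pm=(1-\eta)P_0+\eta P'_\pm$ for some distributions $P_0$ and $P'_\pm$.

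Mark each of the $m$ block coordinates independently with probability $\eta$. Generate its first $\ell$ rewards from $P'_\pm$, according to its sign, if it is marked, and from $P_0$ otherwise. Generate later rewards from the true Gaussian. For every $\theta$, the rewards have the correct law.

This simulation makes one round of sign requests per batch. It requests the marked coordinates in the first batch, and any other coordinate in the batch in which its pull count first exceeds $\ell$. The expected number of requests is at most $\eta m+T/(\ell+1)\le2\eta m$.

*From signs to nodes.* As long as a block has received at most $b/32$ requests, counting the current round, answer them with independent uniform signs. In the round in which this count is first exceeded, open its node $(k,v)$. Draw $s_{k,v}$ uniformly from the words of $\mathcal C_{f_k(v)}$ that agree with the earlier answers, and use it from then on. By Property 2, the joint law of the permutations and the transcript is unchanged.

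The resulting algorithm uses at most $20R$ rounds and opens at most $2\eta m\cdot32/b=DB/32$ nodes in expectation. The route of its output arm is the true route with probability at least $1/2$. Since $B\ge256$ and $20R+1\le D/4$, Lemma 4 gives

$$\frac D2\le\frac D4+\frac D8+\frac D{64},$$

a contradiction. ∎

## B Proof of Theorem 2

### B.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $Y$ be a $W$-observation and let $W^\dagger$ be the pseudoinverse of $W$. Since $0\preceq V\preceq W$, we have $VW^\dagger W=V$ and $V-VW^\dagger V\succeq0$. Set $Y_1=VW^\dagger Y+\zeta$, where $\zeta\sim\mathcal N(0,V-VW^\dagger V)$ is independent of $Y$. Then $Y_1$ has mean $V\theta$ and covariance $V$, and its covariance with $Y$ is $V$. So $Y_1$ and $Y-Y_1$ are the required independent observations.

For Part 2, we use the rounding result of Allen-Zhu et al. (2021; Section 2 of the arXiv version, with $\varepsilon=1/6$). For an integer $k\ge180d$ and a design $V$ of weight $k$, it gives a multiset of at most $k$ arms with $\sum xx^\top\succeq V/2$. Pull each of them twice and apply Part 1. ∎

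*Proof of Lemma 3.* Let $\theta_1,\theta_2,\theta_3$ be independent copies of $\theta$, with best arms $x_1,x_2,x_3$. Put $g_{ij}=(x_i-x_j)^\top\theta_i\ge0$, which is positive exactly when $x_i\ne x_j$. By assumption, $\mathbb P(x_1\ne x_2)\ge1/20$. By symmetry among the six ordered pairs, the event

$$\mathcal E=\{g_{12}=\max_{i,j}g_{ij}>0\}$$

has probability at least $1/120$. Let $r=\mathbb P(\mathcal E\mid\theta_1,\theta_2)$.

On $\mathcal E$, inequality (2) for $\theta_3$ gives, for every vector $u$,

$$|u^\top(x_1-x_2)|\le(g_{31}+g_{32})\|u\|_{V(\theta_3)}\le2g_{12}\|u\|_{V(\theta_3)}.$$

Square this, multiply by the indicator of $\mathcal E$, and average over $\theta_3$. Taking $u=\bar V^{-1}(x_1-x_2)$ gives

$$\sqrt r\,\|x_1-x_2\|_{\bar V^{-1}}\le2g_{12}.\tag{5}$$

Generate $Y$ from $\theta_1$ and set $S=\operatorname{sign}((x_1-x_2)^\top\bar V^{-1}Y)$. Let $h(a)=\mathbb P(|\mathcal N(0,1)|\le a)$. This function is increasing and concave on $[0,\infty)$, with $h(0)=0$ and $h(1/2)>1/3$. If $x_1\ne x_2$, then by (5),

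$$\mathbb E[S\mid\theta_1,\theta_2]=h\Big(\frac{g_{12}}{\|x_1-x_2\|_{\bar V^{-1}}}\Big)\ge h(r/2)\ge r/3.$$

If $x_1=x_2$, then $S=r=0$. Hence $\mathbb ES\ge1/360$.

Under the product of the marginals of $(x_1,x_2,Y)$, exchanging $x_1$ and $x_2$ shows that $S$ has mean zero. So the joint and product laws are at total variation distance at least $1/720$. Their KL divergence is $I(x_1;Y)$, because $x_2$ is independent of $(x_1,Y)$. Pinsker's inequality gives $I(x_1;Y)\ge2/720^2\ge2^{-18}$. ∎

### B.2 Correctness under a prior

In this subsection and the next, assume that $R\le\min\{N,d\}$.

*The observations are valid.* The reserve has matrix $W=M-\sum V^-$, where the sum is over the queries since the last refill. Before a query, this sum has at most $K-1$ terms. Each is at most $M/K$, since $M$ only grows. Thus $W\succeq M/K\succeq V^-$, and the split in Step 5 is possible.

The vectors ever inserted at level $j$ span $F_j\oplus\dots\oplus F_J$. A newly inserted vector is either a new coordinate or comes from $F_{j-1}$, so it is orthogonal to all of them.

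All decisions depend only on $\mathcal F$. By induction, given $\theta$ and $\mathcal F$, the reserve is a $W$-observation, the unrevealed components of each $\xi_j$ are standard Gaussian, and all of these are independent. So every query and every insertion has fresh noise. The total number of operations is bounded, which lets us sum conditional expected changes below.

**Lemma 5.** *The probability that Stabilize ever gives up is at most $1/20$. Whenever it finishes, $\Sigma=\operatorname{Cov}(\theta\mid\mathcal F)$ satisfies $\Sigma\preceq2JM^{-1}$.*

*Proof.* Let $\Pi_j$ be the projection onto $F_j$, and let $\Psi_j=\operatorname{tr}(\Pi_jA\Sigma A^\top)$. This quantity is nonnegative and starts at zero. It changes in three ways.

- Revealing data while $F_j$ is fixed does not increase it in expectation, by the law of total variance.
- Inserting $u$ at level $j$ increases it by at most $1$ in expectation, since the revealed value $u^\top Z_j$ estimates $u^\top A\theta$ with mean squared error $1$.
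- An eviction from level $j$ decreases it by more than $2$.

So the expected number of evictions from level $j$ is at most half the expected number of insertions there. Level $1$ receives at most $d(1+R/J)\le2d^2$ insertions. Level $J$ therefore has at most $2d^22^{-J}\le1/20$ evictions in expectation.

When Stabilize finishes, any $y\in\mathbb R^p$ decomposes as $\sum_jy_j$ with $y_j\in F_j$. The posterior standard deviation of $y^\top A\theta$ is at most $\sqrt2\sum_j\|y_j\|_2\le\sqrt{2J}\|y\|_2$. Thus $A\Sigma A^\top\preceq2JI$. Multiplying on the left by $M^{-1}A^\top$ and on the right by its transpose gives the claim. ∎

To bound the probability of giving up at one of the two caps, we let the offending purchase or query take place and then stop.

*Bounding the purchases.* Let $\Phi=\operatorname{tr}(M^{-1}\mathbb E[V(\theta)\mid\mathcal F])\ge0$. After Step 1, (3) gives $\Phi\le d\psi/w_0=\tau R/(40J)$. Revealing data leaves $\Phi$ unchanged in expectation. A purchase decreases it by

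$$\sum_i\Big(\sigma_i-\frac{\sigma_i}{1+K\sigma_i}\Big)\ge\frac12\sum_{\sigma_i>1/K}\sigma_i=\frac12\operatorname{tr}(M^{-1}V^+)>\frac\tau2.$$

The expected number of purchases is therefore at most $R/(20J)$. The number exceeds $R/J$ with probability at most $1/20$.

*Bounding the queries.* Work under the posterior just before a query, and let $\bar\theta$ be its mean. Let $Y^-$ and $Y^+$ be $V^-$- and $V^+$-observations that are independent given $\theta$. Their sum is a $\bar V$-observation. Lemma 3 and the chain rule give

$$\gamma\le I(x_*;Y^-)+I(\theta;Y^+\mid Y^-)\le I(x_*;Y^-)+I(\theta;Y^+),$$

where the second step uses conditional independence. By Lemma 5,

$$I(\theta;Y^+)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(V^+\theta,V^+)\,\|\,\mathcal N(V^+\bar\theta,V^+)\big)=\tfrac12\operatorname{tr}(V^+\Sigma)\le J\tau=\gamma/2.$$

So each query lowers the posterior entropy of $x_*$ by at least $\gamma/2$ in expectation. Insertions do not raise it in expectation. The expected number of queries is therefore at most $2\ln n/\gamma\le N/20$, and the number exceeds $N$ with probability at most $1/20$.

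Finally, the probability of returning a wrong arm in Step 2 is at most $1/20$. Adding the four failure probabilities, Algorithm 1 succeeds with probability at least $4/5$ under the prior.

### B.3 Batch and sample complexity

There is one initial batch, and there are at most $R/J$ purchases and $N/K\le R$ refills. This totals at most $3R$ batches.

By Lemma 2, the initial batch takes $O(Jw_0)=O(J^3d\psi/R)$ pulls, and each purchase takes $O(JK\psi)$ pulls. A refill takes $O(K\psi)$ pulls, because $\sum V^-\preceq\sum\bar V$ and the latter is a design of weight $K\psi$. Since $RK\le2N$, the total is $O(N\psi+J^3d\psi/R)$, as claimed.

### B.4 Other values of $R$, and removing the prior

If $R\ge N$, reveal a fresh $\bar V$-observation in each of at most $N$ batches, and stop as in Step 2. By Lemma 3 and the entropy argument above, this succeeds with probability at least $9/10$ using $O(N\psi)$ pulls. If $d<R<N$, run Algorithm 1 with $d$ in place of $R$. Its cost is $O(N\psi)$, since $J^3=O(d)=O(N)$.

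Let $T$ be the resulting cap on pulls, which does not depend on the prior. The set $\Theta_\psi$ is bounded, so it contains a finite set $\Theta'$ that comes within Euclidean distance $1/(10\sqrt T)$ of each of its points.

Consider all randomized algorithms that never exceed $3R$ batches or $T$ pulls. Their vectors of success probabilities on $\Theta'$ form a convex set. Suppose that this set missed the orthant $[3/4,\infty)^{\Theta'}$. A separating hyperplane would then give a prior on $\Theta'$ under which every such algorithm succeeds with probability at most $3/4$. This contradicts the bound $4/5$.

Hence one algorithm succeeds with probability at least $3/4$ at every point of $\Theta'$. Moving from $\theta\in\Theta_\psi$ to the nearest point of $\Theta'$ changes the transcript by at most $1/200$ in KL divergence, and so by at most $1/20$ in total variation. The algorithm therefore finds the best arm of that nearest point with probability at least $0.7$. We choose $\Theta'$ as a union of such nets, one for each set $\{\theta\in\Theta_\psi:x_*=x\}$, and take the nearest point within the same set. The two best arms then agree, and the success probability is at least $0.7$ on all of $\Theta_\psi$. ∎

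## C Proofs of Theorem 3 and Corollary 1

**Lemma 6.** *Given $z\in X$, $\psi\ge d$ and $\delta\le0.1$, there is a test that uses $O(\ln d)$ batches and $O(\psi\ln d\cdot\ln(n/\delta))$ pulls. With probability at least $1-\delta$, it rejects if $z\ne x_*$, and it accepts if $z=x_*$ and $\theta\in\Theta_\psi$.*

*Proof.* For $x\ne z$, write $g_x=(z-x)^\top\theta$ and initialize $\beta_x=\|z-x\|_{G_\psi^{-1}}$. Let $S=\lceil\ln d\rceil+1$ and $\Lambda=128\ln(2nS/\delta)$. Repeat the following at most $S$ times, and then reject.

1. Find a design $V$ of weight $\psi$ with $\|z-x\|_{V^{-1}}\le\beta_x$ for all $x\ne z$. Reject if there is none.
2. Take a $\Lambda V$-observation $Y$ and set $\hat g_x=(z-x)^\top(\Lambda V)^{-1}Y$.
3. Accept if $\hat g_x>\beta_x/8$ for all $x\ne z$. Otherwise set $\beta_x\leftarrow\hat g_x+\beta_x/8$.

By the Gaussian tail bound and a union bound, with probability at least $1-\delta$ we have $|\hat g_x-g_x|\le\beta_x/8$ throughout. On this event, acceptance implies that every $g_x$ is positive, so $z=x_*$.

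Now suppose that $z=x_*$ and $\theta\in\Theta_\psi$. On the same event, the updated values satisfy $g_x\le\beta_x^{\rm new}\le g_x+\beta_x/4$. Step 1 is therefore always feasible, at first with $G_\psi$ and afterwards with $V(\theta)$.

By (3), $V(\theta)\preceq dG_\psi$, so initially $\beta_x\le\sqrt d\,g_x$. After $S-1$ updates, $\beta_x\le(4/3+4^{1-S}\sqrt d)g_x<4g_x$. Then $\hat g_x\ge g_x-\beta_x/8>\beta_x/8$, and the test accepts. The cost follows from Lemma 2. ∎

*Proof of Theorem 3.* Let $R=\lceil\sqrt d\ln d\rceil$. In phase $t=1,2,\dots$, run the algorithm of Theorem 2 with $\psi_t=2^td$. Test its output by Lemma 6 with $\psi_t$ and $\delta_t=\delta/(2t^2)$, and stop if the test accepts. The probability of a wrong output is at most $\sum_t\delta_t<\delta$.

If $R<N$, then $d\ln^3d/R\le R\ln d=O(\ln n\ln d)$. Otherwise this term is absent from Theorem 2. In both cases, phase $t$ uses $O(R)$ batches and $O(\psi_t\ln d\cdot\ln(nt/\delta))$ pulls.

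For $t\ge L$ we have $\theta\in\Theta_{\psi_t}$, so the phase stops with conditional probability at least $\frac23(1-\delta_t)>0.6$. Phase $L+j$ is thus reached with probability at most $0.4^j$. Since $\psi_L=O(\bar\psi)$ and $2\cdot0.4<1$, summing over the phases gives both expectations. ∎

*Proof of Corollary 1.* For the upper bound, apply Theorem 2 with $R=N$ or with $R=\lceil C'd\ln^3d/\kappa\rceil$, where $C'$ is a large constant. For large $C$, both choices use at most $\kappa\psi$ pulls.

For the lower bound, let $R=\lfloor c\min\{\ln n/\ln d,\,d/\kappa\}\rfloor$, where $c$ is a small constant. If $R\ge1$, the instance of Theorem 1 has at most $n$ arms, and $R$ batches require more than $\kappa\psi$ pulls on it. So $R^*\ge R+1$. This also holds if $R=0$, because the standard basis with $\theta\in\{e_1,e_2\}$ requires at least one batch.

Finally, set $\kappa=C\ln n$. The upper bound is $O(\sqrt{d\ln^3d})$ for every $n$. The lower bound is $\Omega(\sqrt{d/\ln d})$ when $\ln n=\Theta(\sqrt{d\ln d})$. ∎
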